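# A Short Proof of a Corrected Bound on Gradient Staleness Under Random Communication Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*—In asynchronous optimization, a master node applies gradients that were computed at outdated parameters. Al-Lawati and Draper state a bound on the limiting expected staleness in terms of the mean compute time $\mu$ and the mean communication delays. We show that this bound is false for general compute-time distributions, and we give a short counting proof of a corrected bound. We assume i.i.d. nonarithmetic compute times and independent i.i.d. delays, all with finite means. The corrected bound differs from the original in one term and is exact when parameters reach the workers in order. Under our assumptions, the original bound holds for all delay distributions if and only if the renewal function of the compute time is at most $1+x/\mu$ at every $x\ge0$. This covers every nonarithmetic distribution that is new better than used in expectation, including the shifted exponential.**

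## I. Introduction

Large learning problems are often solved by letting $n$ workers compute stochastic gradients for a central master. To avoid waiting for slow workers, the master can update the parameters whenever $K$ new minibatches have arrived. A gradient may then be applied several updates after the parameters at which it was computed. This lag is its staleness, and it enters the convergence guarantees of asynchronous methods.

Al-Lawati and Draper [1] study workers that never idle and whose messages suffer random delays. Let $\mu$, $T_w$ and $T_m$ be the mean compute time, uplink delay and downlink delay. Their main result, [1, Theorem IV.4], states that the staleness $\tau(t)$ of gradients received at time $t$ satisfies

$$\lim_{t\to\infty}\mathbb E[\tau(t)]\le \Theta_0:=\frac nK\,\frac{T_w+T_m+\mu}{\mu}.\tag{1}$$

They support it with three limit lemmas, whose proofs are omitted, and a sketch that multiplies the mean duration of a round trip by the mean update rate.

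We cannot prove (1) in its stated generality, because it is false. A worker's round trip is independent of the arrivals from the other workers, but not of its own arrivals. If compute times are bursty, a typical minibatch closely follows many others from the same worker. The expected staleness can then be arbitrarily large while $n,K,\mu,T_w,T_m$ stay fixed.

For nonarithmetic compute times, we prove a corrected bound that is exact under in-order delivery. It yields (1), with an upper limit in place of the limit, for precisely those nonarithmetic distributions for which (1) holds under all delays. These include the distribution simulated in [1]. An example shows that the nonarithmetic assumption cannot be dropped.

The proof has three counting steps and one short lemma, which is unnecessary when $K=1$. It uses the classical renewal theorems and no result of [1].

## II. Related Work

The closest works are [1] and its predecessor [2], which treats deterministic delays. We take from [1] the model and the plan of counting updates during a round trip by means of Blackwell's theorem. We know of no published complete proof of (1). Earlier, renewal theory was used to find the update rate of the $K$-batch scheme without delays [3].

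Short arguments are known when the number of outstanding computations is controlled. Koloskova et al. [4] relate average staleness to average concurrency, and a telescoping sum bounds it by $n-1$ when each worker has one outstanding gradient [5, Lemma 7]. Nguyen et al. [6] discuss the reduction obtained by buffering $K$ gradients. Alahyane et al. [7], [8] compute mean staleness in closed queueing networks through analogues of Little's law. Yu et al. [9] use a Poisson approximation and find a mean staleness that does not depend on the compute-time distribution.

In the model of [1], the number of outstanding minibatches is random and may be unbounded, and the distribution does matter. Our cancellation of overtaking minibatches is a double count in the spirit of [4], [7]. The renewal-function inequalities in Corollary IV.3 are classical [11], [12].

## III. System Model

We use the model of [1] and make its conventions explicit.

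**Gradient Computation:** Worker $i$ spends time $X_i(j)>0$ on its $j$-th minibatch and starts the next one immediately. The result reaches the master after a delay $Y_i(j)\ge0$. The completion and arrival times are

$$S_i(j)=\sum_{l=1}^jX_i(l),\qquad V_i(j)=S_i(j)+Y_i(j).$$

The $X_i(j)$ are i.i.d. with mean $\mu$, and the $Y_i(j)$ are i.i.d. with mean $T_w$.

**Parameter Update:** Let $N_i(t)$ count the arrivals from worker $i$ by time $t$, and let $N=\sum_iN_i$. The master processes minibatches in order of arrival, breaking ties lexicographically in $(i,j)$. By time $t$ it has made $M(t)=\lfloor N(t)/K\rfloor$ updates.

Update $k$ is made at time $T_{\rm up}(k)$ and reaches worker $i$ after a delay $Z_i(k)\ge0$. These delays have a common distribution with mean $T_m$, and they need not be independent of one another. Delivery is *in order* if $T_{\rm up}(k)+Z_i(k)$ is almost surely nondecreasing in $k$ for each $i$. This is the case for constant downlink delays.

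The three families of times are independent, and all three means are finite. We write $X,Y,Z$ for generic copies, independent of each other and of the system. We call $X$ *nonarithmetic* if it is not concentrated on $d\mathbb Z$ for any $d>0$.

**Gradient Staleness:** Minibatch $(i,j)$ uses the newest parameters available when it starts. Their index $k_i(j)$ is the largest element of

$$\mathcal K_i(j)=\{k\ge1:\ T_{\rm up}(k)+Z_i(k)\le S_i(j-1)\},$$

or $0$ if this set is empty. If the master processes $R_i(j)$ minibatches before this one, its staleness is

$$\tau_i(j)=\lfloor R_i(j)/K\rfloor-k_i(j).\tag{2}$$

As usual, a minibatch is not charged for an update that it triggers itself. Charging it would only strengthen our counterexamples.

Staleness is defined only at arrival times, so the limit in (1) has two natural readings. One can put $t=V_i(j)$ and let $j\to\infty$. One can also fix $h>0$ and average over the gradients received near time $t$:

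$$\mathbb E[\tau(t)]:=\frac{\mathbb E\sum_{i,j}\tau_i(j)\mathbf 1\{t<V_i(j)\le t+h\}}{\mathbb E[N(t+h)-N(t)]}.\tag{3}$$

We treat both.

## IV. Main Results

Let $S_m$ be a sum of $m$ independent compute times, with $S_0=0$. Define the renewal measure and renewal function by

$$U(J)=\sum_{m\ge0}\mathbb P(S_m\in J),\qquad u(x)=U([0,x)).$$

We use two textbook facts for nonarithmetic $X$ [10, Ch. V].

*Blackwell's theorem, with the elementary renewal bound.* There is a constant $C$ such that, for every bounded interval $J$,

$$\lim_{x\to\infty}U(x+J)=|J|/\mu,\qquad U(J)\le C(1+|J|).\tag{4}$$

*Key renewal theorem.* Let $f$ be bounded and measurable, and zero on $(-\infty,0)$. Suppose that on $[0,\infty)$ the function $f(t)-\mathbb Ef(t-X)$ is continuous almost everywhere and is dominated in absolute value by a bounded, nonincreasing, integrable function. Then $f(t)$ converges as $t\to\infty$.

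Both facts also apply with $S_K$ in place of $X$ and $K\mu$ in place of $\mu$. Indeed, $S_K$ is nonarithmetic, because its support contains $Kx$ for every $x$ in the support of $X$.

The mean number of arrivals from one worker in $J$ is

$$G(J)=\mathbb E\,U(J-Y)-\mathbb P(Y\in J).$$

By bounded convergence, (4) holds for $G$ as well.

**Lemma IV.1.** *If $X$ is nonarithmetic, then $N_i(t)\bmod K$ converges in distribution to the uniform distribution as $t\to\infty$.*

*Proof.* Put $f_c(t)=\mathbb P(N_i(t)\equiv c \bmod K)$ for $t\ge0$, and $f_c(t)=0$ for $t<0$. Deleting the first $r$ minibatches leaves an independent copy of $N_i$ delayed by $S_i(r)$. Once those minibatches have arrived, the deletion lowers the count by exactly $r$. Hence

$$|f_c(t)-\mathbb Ef_{c-r}(t-S_r)|\le\mathbb P\Big(\max_{j\le r}V_i(j)>t\Big).$$

The right side is nonincreasing and integrable. The difference on the left is right-continuous, and so continuous almost everywhere. Taking $r=K$, the key renewal theorem shows that $f_c(t)$ has a limit $\ell_c$. Taking $r=1$ gives $\ell_c=\ell_{c-1}$. ∎

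**Theorem IV.2.** *Let $X$ be nonarithmetic, and put*

$$\Theta=\frac1K\left[(n-1)\frac{T_w+T_m+\mu}{\mu}+\mathbb E\,u(Y+Z)\right].\tag{5}$$

*(a) If $n\ge2$ or $K=1$, then $\limsup_{j\to\infty}\mathbb E[\tau_i(j)]\le\Theta$ for every worker $i$.*

*(b) For all $n,K\ge1$ and $h>0$, we have $\limsup_{t\to\infty}\mathbb E[\tau(t)]\le\Theta$.*

*If delivery is in order, the limits in (a) and (b) exist and equal $\Theta$.*

Part (a) excludes a single worker with $K>1$, whose expected staleness can oscillate with $j\bmod K$. We do not claim that the limits exist when delivery is out of order.

*Proof of (a).* Fix worker $i$ and write $X_j,Y_j,S_j,V_j,R_j,\tau_j$ for its variables. Put $L_j=N(S_{j-1}-Z)$.

*Step 1: the downlink.* The largest element of a finite set of positive integers is at least its size. Thus $k_i(j)\ge|\mathcal K_i(j)|$, with equality for in-order delivery.

Let $\mathcal F$ be generated by all compute times and uplink delays. Workers never wait, so $\mathcal F$ determines all update times, and it is independent of the downlink delays. Therefore

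$$\mathbb E\big[|\mathcal K_i(j)|\,\big|\,\mathcal F\big]=\sum_{k\ge1}\mathbb P\big(T_{\rm up}(k)\le S_{j-1}-Z\mid\mathcal F\big)=\mathbb E\big[\lfloor L_j/K\rfloor\,\big|\,\mathcal F\big].$$

Substituting in (2) gives

$$K\,\mathbb E[\tau_j\mid\mathcal F]\le\mathbb E\big[(R_j-L_j)+(L_j\bmod K)-(R_j\bmod K)\,\big|\,\mathcal F\big],\tag{6}$$

with equality for in-order delivery.

*Step 2: the remainders cancel.* They vanish if $K=1$. Otherwise choose a worker $i'\ne i$, and condition on $Z$ and on the compute times and uplink delays of all workers except $i'$. Then $L_j$ is a constant plus $N_{i'}(S_{j-1}-Z)$. Likewise, $R_j$ is a constant plus $N_{i'}(V_j)$ or $N_{i'}(V_j-)$, according to the tie rule.

The conditional means of the two remainders thus differ by at most $K^2\varepsilon(S_{j-1}-Z)$, where

$$\varepsilon(x)=\sup_{t\ge x}\max_c\big|\mathbb P(N_{i'}(t)\equiv c\bmod K)-1/K\big|.$$

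By Lemma IV.1 and bounded convergence, $\mathbb E\,\varepsilon(S_{j-1}-Z)\to0$.

*Step 3: counting.* The difference $R_j-L_j$ counts the minibatches that arrive after time $S_{j-1}-Z$ and are processed before minibatch $(i,j)$.

Each other worker contributes its arrivals in an interval $J_j$ with endpoints $S_{j-1}-Z$ and $S_{j-1}+X_j+Y_j$. This interval is independent of that worker, so the mean contribution is $\mathbb E\,G(J_j)$. The triple $(X_j,Y_j,Z)$ has a fixed distribution and is independent of $S_{j-1}$, which tends to infinity. By (4) for $G$ and dominated convergence,

$$\mathbb E\,G(J_j)\to(\mu+T_w+T_m)/\mu.\tag{7}$$

Worker $i$ itself contributes

$$\sum_{m=1}^{j-1}\big(\mathbf 1_{A_m}-\mathbf 1_{B_m}\big)+\sum_{m\ge1}\mathbf 1_{B'_m},\tag{8}$$

where

$$A_m=\{V_{j-m}>S_{j-1}-Z\},\quad B_m=\{V_{j-m}>V_j\},\quad B'_m=\{V_{j+m}<V_j\}.$$

Here $B_m\subseteq A_m$. The probability of $A_m$ is $a_m=\mathbb P(S_{m-1}<Y+Z)$, and

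$$\sum_{m\ge1}a_m=\mathbb E\,u(Y+Z),$$

which is finite by (4). Both $B_m$ and $B'_m$ say that a minibatch overtakes the one $m$ places before it, so they have the same probability $b_m\le a_m$. The mean of (8) is therefore

$$\sum_{m<j}a_m+\sum_{m\ge j}b_m\ \longrightarrow\ \mathbb E\,u(Y+Z).$$

Adding $n-1$ copies of (7) gives $\mathbb E[R_j-L_j]\to K\Theta$. Together with (6) and Step 2, this proves (a) and its equality case. ∎

*Proof of (b).* We repeat the three steps with the average

$$\langle\xi\rangle_t=\frac\mu h\,\mathbb E\sum_{j\ge1}\xi_j\mathbf 1\{t<V_j\le t+h\}.$$

The denominator of (3) tends to $nh/\mu$, so it suffices to treat $\langle\tau\rangle_t$ for each worker.

Call a sequence $(\xi_j)$ *local* if, for some $m\ge0$, it vanishes for $j\le m$ and, for $j>m$, is a fixed integrable function $\xi$ of $Z$ and $(X_l,Y_l)_{l\ge j-m}$. The pair formed by $\xi_j$ and $W=V_j-S_{j-m-1}$ then has a fixed distribution and is independent of $S_{j-m-1}$. Summing over $j$ gives

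$$\langle\xi\rangle_t=\frac\mu h\,\mathbb E\big[\xi\,U((t-W,t+h-W])\big].$$

Hence, by (4),

$$\langle\xi\rangle_t\to\mathbb E\xi,\qquad\langle|\xi|\rangle_t\le C'\,\mathbb E|\xi|,\tag{9}$$

where $C'=C\mu(1+h)/h$ does not depend on $m$. If $j$ is restricted to one residue class modulo $K$, Blackwell's theorem for $S_K$ gives the limit $\mathbb E\xi/K$ instead.

*Step 1* is unchanged, since $V_j$ is $\mathcal F$-measurable.

*Step 2, for $n\ge2$.* When $V_j>t$, the error is at most $K^2\varepsilon(t-X_j-Y_j-Z)$. Its average tends to zero by the bound in (9).

*Step 2, for $n=1$.* In this case

$$L_j=j-1-\sum_{m<j}\mathbf 1_{A_m},\qquad R_j=j-1-\sum_{m<j}\mathbf 1_{B_m}+\sum_{m\ge1}\mathbf 1_{B'_m}.$$

By (9), cutting the sums at $m=r$ changes the average of each remainder by at most $2KC'\sum_{m>r}a_m$, uniformly in $t$. After the cut, $L_j-j$ and $R_j-j$ are local, apart from the indices $j\le r$, whose contribution tends to zero. By the residue-class version of (9), both remainders are then asymptotically uniform. Now let $r\to\infty$.

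*Step 3.* Each indicator in (8) is local, with average at most $C'a_m$. We may therefore pass to the limit term by term, which again gives $\mathbb E\,u(Y+Z)$. Each other worker contributes

$$\frac\mu h\,\mathbb E\int_{(t-X-Y,\;t+h-X-Y]}G(x+J)\,U(dx),$$

where $J$ has endpoints $-Z$ and $X+Y$. By (4), the integral tends to $(h/\mu)|J|/\mu$ and is at most $C^2(1+h)(1+|J|)$. Dominated convergence gives the limit in (7). ∎

We now determine when the original bound is valid. In what follows, (1) is read with an upper limit, in either sense (a) or (b) of Theorem IV.2.

**Corollary IV.3.** *Let $X$ be nonarithmetic.*

*(i) The bound (1) holds for all delay distributions if and only if $u(x)\le1+x/\mu$ for all $x\ge0$.*

*(ii) This condition holds if $X$ is new better than used in expectation, that is, if $\mathbb E[X-a\mid X>a]\le\mu$ for every $a\ge0$ with $\mathbb P(X>a)>0$.*

*(iii) If $X$ has finite variance $\sigma^2$, then (1) holds after adding $\sigma^2/(K\mu^2)$ to its right side.*

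*Proof.* From (5),

$$\Theta-\Theta_0=\frac1K\,\mathbb E\Big[u(Y+Z)-1-\frac{Y+Z}\mu\Big].\tag{10}$$

This proves sufficiency in (i). For necessity, take constant delays with $Y+Z=x$ and use the equality case of the theorem.

Next let $\nu=\min\{m:S_m>x\}$. Wald's identity gives

$$\mu\,u(x)\le\mu\,\mathbb E\nu=x+\mathbb E[S_\nu-x].$$

Given $\nu$ and $S_{\nu-1}$, the overshoot $S_\nu-x$ is distributed as $X-a$ given $X>a$, where $a=x-S_{\nu-1}$. Under the hypothesis of (ii), its mean is at most $\mu$. For (iii), use Lorden's inequality [12], which states that $\mathbb E[S_\nu-x]\le\mathbb E[X^2]/\mu=\mu+\sigma^2/\mu$. ∎

Exponential, shifted exponential and uniform compute times satisfy (ii). It is also asserted in [1] that in-order delivery gives equality in (1). By (10), this requires $\mathbb E\,u(Y+Z)=1+(T_w+T_m)/\mu$. That identity holds for exponential $X$ and positive delays, but not in general.

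**Proposition IV.4.** *Fix any $n$ and $K$, and let all delays equal $1$. Among nonarithmetic compute times with $\mu=1$ and all moments finite, $\lim_{t\to\infty}\mathbb E[\tau(t)]$ is unbounded. In particular, (1) is false.*

*Proof.* Fix an integer $q\ge6$. Let $X=1/q$ with probability $1-1/q$, and otherwise let $X$ be exponential with mean $q-1+1/q$. Then $\mu=1$. Considering only runs of short compute times gives

$$u(2)\ge\sum_{m=0}^{q-1}(1-1/q)^m=q\big(1-(1-1/q)^q\big)>q/2.$$

Delivery is in order, so the limit is $(3(n-1)+u(2))/K$. This exceeds $\Theta_0=3n/K$ and tends to infinity with $q$. ∎

The same limit holds in sense (a). For $n=K=1$ it can be checked without the theorem. The staleness $\tau_j$ is then the number of indices $1\le l<j$ with $S_{j-1}-S_l<2$, whose mean increases to $u(2)$.

*Arithmetic compute times.* The nonarithmetic assumption cannot be dropped, even under the aging condition in (ii). Take $X\equiv1$, $K=1$, $Z\equiv0.1$, and $Y$ uniform on $[0,0.2]$. In round $j\ge2$, every worker uses the parameters with index $n(j-2)$. The $n$ minibatches of that round have staleness $n,n+1,\dots,2n-1$ in some order. Their average, $(3n-1)/2$, exceeds $\Theta_0=1.2n$ for every $n\ge2$.

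*What the sketch in [1] computes.* Add an extra worker whose minibatches the master receives but does not count toward updates. For this observer, Steps 1–3 apply with $n$ other workers and without the term (8). Its staleness therefore satisfies (1) for every nonarithmetic $X$, with equality for in-order delivery. The correction (10) is the difference between such an observer and a participating worker.

## V. Numerical Results

We evaluate (5) from closed forms, without simulation. We take $K=5$, $\mu=2.5$ and constant delays $T_w=T_m=5$, matching the means reported for the first experiment in [1]. Delivery is in order, so $\Theta$ is the exact limit.

We compare three compute-time distributions.

- For the shifted exponential with shift $1$, we have $u(10)=\sum_{m=0}^{9}\mathbb P\big(\mathrm{Poisson}((10-m)/1.5)\ge m\big)$.
- For the exponential, $u(10)=5$.
- For a mixture of exponentials with means $0.5$ and $20.5$ and weights $0.9$ and $0.1$, Laplace inversion gives $u(x)=1+0.4x+5.76\,(1-e^{-10x/41})$ for $x>0$.

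| Compute time | $u(10)$ | Limit for $n=5$ | Limit for $n=20$ |
|---|---|---|---|
| Shifted exponential | 4.68 | 4.94 | 19.94 |
| Exponential | 5.00 | 5.00 | 20.00 |
| Mixture | 10.26 | 6.05 | 21.05 |
| Right side of (1) | | 5.00 | 20.00 |

The first row is consistent with the close agreement seen in [1] for delays of small variance. The third row violates (1). By (10), the discrepancy does not depend on $n$, so its relative size decreases as workers are added.

## VI. Conclusion

For nonarithmetic compute times, a direct count bounds the limiting expected staleness by (5), and the bound is exact under in-order delivery. Each other worker contributes $(T_w+T_m+\mu)/(K\mu)$, while the worker's own minibatches contribute $\mathbb E\,u(Y+Z)/K$. Within this class, the bound of [1] follows when compute times are new better than used in expectation, and it holds with an additive correction when their variance is finite. No bound in terms of $n$, $K$ and the three means alone holds for all distributions.

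## References

[1] H. Al-Lawati and S. C. Draper, "Gradient staleness in asynchronous optimization under random communication delays," in *Proc. Int. Conf. on Acoustics, Speech, and Signal Processing*, 2022.

[2] H. Al-Lawati and S. C. Draper, "Gradient delay analysis in asynchronous distributed optimization," in *Proc. Int. Conf. on Acoustics, Speech, and Signal Processing*, 2020.

[3] S. Dutta, J. Wang, and G. Joshi, "Slow and stale gradients can win the race," arXiv:2003.10579, 2020.

[4] A. Koloskova, S. U. Stich, and M. Jaggi, "Sharper convergence guarantees for asynchronous SGD for distributed and federated learning," in *Advances in Neural Inf. Process. Sys.*, 2022.

[5] A. Attia, O. Gaash, and T. Koren, "Faster stochastic optimization with arbitrary delays via asynchronous mini-batching," arXiv:2408.07503, 2024.

[6] J. Nguyen et al., "Federated learning with buffered asynchronous aggregation," arXiv:2106.06639, 2021.

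[7] A. Alahyane, C. Comte, M. Jonckheere, and É. Moulines, "Optimizing asynchronous federated learning: A delicate trade-off between model-parameter staleness and update frequency," arXiv:2502.08206, 2025.

[8] A. Alahyane, C. Comte, and M. Jonckheere, "Optimization trade-offs in asynchronous federated learning: A stochastic networks approach," arXiv:2603.26231, 2026.

[9] S. Yu, W. Chen, and H. V. Poor, "Distributed stochastic gradient descent with staleness: A stochastic delay differential equation based framework," arXiv:2406.11159, 2024.

[10] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.

[11] R. E. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.

[12] G. Lorden, "On excess over the boundary," *Ann. Math. Statist.*, vol. 41, pp. 520–527, 1970.
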